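# $1/k$ Weight Decay Is the Threshold for Non-Euclidean Acceleration in the SODA Wrapper

Claude

*Autonomous unpublished manuscript*

## Abstract

The SODA wrapper of Pethick et al. (2026) combines a base optimizer with the weight decay $1/(k+2)$. Its known rate on smooth convex problems is $O(1/n)$, and the known accelerated variant doubles the decay. We determine how much decay acceleration needs. We consider unconstrained smooth convex problems, norms whose square is strongly convex, and base optimizers that dualize a nonnegative combination of gradients taken at the iterates. With exact gradients and weight decay $c/(k+2)$, $c\in[0,1]$, the best convergence exponent attainable in all such norms is exactly $(2+4c)/3$. Constants may depend on the strong convexity modulus, but not on the dimension. Thus the wrapper's choice $c=1$ admits the rate $O(1/n^2)$, and no smaller coefficient does. Without weight decay, acceleration fails even for some norms arbitrarily close to Euclidean.

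## 1 Introduction

Optimizers such as Lion and Muon form a momentum, map it to an update through a non-Euclidean norm, and shrink the weights. Pethick et al. (2026) place these three operations in one framework, SODA, where the shrinkage is an averaging of iterates. Uniform averaging gives their wrapper, whose weight decay $\lambda_k=1/(k+2)$ has no tunable coefficient.

Their analysis gives this schedule a smooth term of order $1/n$ (Cor. 4.6). To obtain $1/n^2$ they set both the optimism parameter and the weight decay to $2/(k+3)$ (Cor. B.6). They suggest that Nesterov momentum does not accelerate unless weight decay is scheduled along with it, and leave the matter open.

Euclidean theory cannot decide this, because Nesterov's method accelerates there with no weight decay. Oracle lower bounds cannot decide it either, because they do not distinguish between schedules. We therefore ask:

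> *If the momentum and the stepsizes can be chosen freely, how much weight decay does acceleration need?*

In the setting of the abstract, the critical amount is the one that the wrapper already uses.

**Table 1.** Rates with exact gradients, in the worst case over norms with strongly convex square. Constants depend on the modulus. In the lower bounds, $\varepsilon>0$ is arbitrary and the modulus depends on $\varepsilon$.

| Weight decay $\lambda_k$ | Pethick et al. (2026) | Upper bound here | Lower bound |
|---|---|---|---|
| $0$ | none | $n^{-2/3}$ | $n^{-2/3-\varepsilon}$ |
| $\frac{c}{k+2}$, $0<c<1$ | none | $n^{-(2+4c)/3}$ | $n^{-(2+4c)/3-\varepsilon}$ |
| $\frac1{k+2}$ (wrapper) | $n^{-1}$ | $n^{-2}$ | $n^{-2}$ (classical) |

**Contributions.**

(*i*) *A lower bound for all nonnegative momentum.* We bound the error from below in terms of the horizon and the total decay. The bound allows adaptive stepsizes and unlimited gradient memory. It holds in layerwise smoothed sign and spectral geometries (Theorem 4.3).

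(*ii*) *Optimism alone does not accelerate.* A positive decay coefficient is necessary even for some norms arbitrarily close to Euclidean (Theorem 4.4).

(*iii*) *A matching method.* One momentum schedule attains the optimal exponent for every $c\in[0,1]$. At $c=1$ it accelerates the wrapper and keeps the $n^{-1/2}$ stochastic term (Theorem 4.5).

**Limitations.** The results are worst-case statements about convex problems, and the hard instances have dimension larger than the horizon. We report no experiments.

## 2 Preliminaries

We minimize $f$ over a finite-dimensional normed space $\mathcal X$. After a translation, the initialization, which is also the anchor of the weight decay, is $x^0=0$. Fix a minimizer $x^\star$ and write
$$h(x)=\tfrac12\|x\|^2,\qquad R_\star=h(x^\star).$$

**Dualization.** We call $\|\cdot\|$ a *$\mu$-norm* if $h$ is $\mu$-strongly convex with respect to it, where $0<\mu\le1$. Then $h^*=\frac12\|\cdot\|_*^2$ is $1/\mu$-smooth. The sharp operator
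$$\theta^\sharp=\nabla h^*(\theta)=\arg\max_x\{\langle\theta,x\rangle-h(x)\}$$
is odd and positively homogeneous. It satisfies $\|\theta^\sharp\|=\|\theta\|_*$ and $\theta\in\partial h(\theta^\sharp)$. The linear minimization oracle (lmo) of the unit ball returns $-\theta^\sharp/\|\theta\|_*$.

**Norm choices.** The $\ell_p$ norms with $1<p\le2$ have $\mu=p-1$. The smoothed sign and spectral norms
$$\big(\|x\|_\infty^2+\tau\|x\|_2^2\big)^{1/2},\qquad \big(\|X\|_{\rm op}^2+\tau\|X\|_F^2\big)^{1/2} \tag{1}$$
have $\mu=\tau/(1+\tau)$. This is the kind of smoothing that Pethick et al. (2026) propose for regularizers that are not strongly convex. An $\ell_2$-sum of $\mu$-norms over layers is a $\mu$-norm, and its sharp operator acts layerwise.

**Skewness.** Let $\chi\in[0,1)$ be a constant such that
$$\langle p,v\rangle-\langle q,u\rangle\le2\chi\|u\|\|v\|\qquad\text{for all }u,v,\ p\in\partial h(u),\ q\in\partial h(v). \tag{2}$$
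For smooth norms, the least value of $2\chi$ is the skewness of Fitzpatrick and Reznick (1983). Euclidean norms admit $\chi=0$, and every $\mu$-norm admits $\chi=1-\mu/2$ (Lemma B.1).

## 3 Method

Let $g^i$ be the gradient feedback at $x^i$. We study all methods of the form
$$x^{k+1}=(1-\lambda_k)x^k-\Big(\sum_{i\le k}w_{k,i}\,g^i\Big)^{\sharp},\qquad w_{k,i}\ge0,\quad \lambda_k\in[0,1). \tag{3}$$
The coefficients may depend on the horizon, on the history, and even on $f$. The *total decay* is
$$W_n=\prod_{k<n}(1-\lambda_k)^{-1}.$$
The wrapper has $W_n=n+1$. For $\lambda_k=c/(k+2)$ with $c\in[0,1]$, Bernoulli's inequality gives $W_n\le(n+1)^c$.

### 3.1 Special Cases

**SODA without primal extrapolation.** With regularizer $h$ and $\bar\lambda_k=0$, SODA reads
$$
\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg^k,\\
\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kg^k,\\
x^{k+1}&=(1-\lambda_k)x^k-\eta_k(\bar m^{k+1})^\sharp ,
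\end{aligned} \tag{4}
$$
where $m^0=0$ and $\eta_k\ge0$ is the stepsize of the base optimizer. Every choice of $\alpha_k,\bar\alpha_k\in[0,1]$ gives an instance of (3). So do the lmo and clipped versions, restarts, line searches over nonnegative stepsizes, and nonnegative mixtures of several momentum buffers.

**An accelerated base optimizer.** Fix an integer $\kappa$ and $\eta>0$. Set $\eta_k=0$ for $k<\kappa^2$ and $\alpha_k=0$ for $k\le\kappa^2$. Apart from this start, take
$$\alpha_k=\frac{\kappa+1}{k+2},\qquad \bar\alpha_k=\frac{\kappa+1}{k+3},\qquad \eta_k=\frac{\eta}{\bar\alpha_k},\qquad\lambda_k=\frac c{k+2}. \tag{5}$$
The value of $\bar\alpha_k$ is irrelevant while $\eta_k=0$. For $c=1$ this is the SODA wrapper, and only its base optimizer has been rescheduled.

### 3.2 Related Work

**Acceleration and averaging.** The standard non-Euclidean accelerated methods average with weights close to $2/k$, so their total decay is of order $n^2$ (Nesterov, 2005; Lan, 2012). The same holds for their optimistic counterparts (Cutkosky, 2019; Joulani et al., 2020; Defazio et al., 2024) and for the extension of SODA to $p$-norms with $p>2$ (Pethick, 2026). We reuse the cancellation between optimism and co-coercivity from this work. Bai and Bullins (2024) accelerate $\ell_p$ steepest descent by coupling several sequences.

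**Momentum.** In Euclidean space, acceleration needs no weight decay (Nesterov, 1983) and tolerates a vanishing Tikhonov term (Attouch et al., 2018). Our potential uses an energy and a position-momentum cross term, as in Hamiltonian descent (Maddison et al., 2018). Ferbach et al. (2026) study $1/k$ schedules for momentum and weight decay in language models. Ma and Zhang (2026) rule out the rate $n^{-2}$ for Euclidean heavy ball with predetermined parameters. The class (3) contains Nesterov's method, so the obstruction here has to come from the norm.

**Dualization and geometry.** The closest precedent is greedy approximation, where the pure greedy algorithm is slower than its relaxed version, which shrinks the iterate (DeVore and Temlyakov, 1996; Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). The idea that greedy steps can inflate the norm of the residual comes from that literature. Those results concern particular momentum-free methods on quadratics. The last stage of our instances is the maximum-of-coordinates function of Nemirovski and Yudin (1983), smoothed in the spirit of Nesterov (2005) and Guzmán and Nemirovski (2015).

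## 4 Analysis

**Assumption 4.1 (Convex and smooth).** The function $f$ is convex, is $L$-smooth with respect to $\|\cdot\|$ on all of $\mathcal X$, and has a minimizer.

**Assumption 4.2 (Gradient feedback).** Conditionally on the past, $g^k$ has mean $\nabla f(x^k)$. It has a finite second moment, and
$$\mathbb E\|g^{k+1}-g^k\|_*^2\le\rho\,\mathbb E\|\nabla f(x^{k+1})-\nabla f(x^k)\|_*^2+\sigma^2 .$$

This is the noise condition of Pethick et al. (2026). The lower bounds use exact gradients.

**Theorem 4.3 (Lower bound for a given total decay).** For every $\varepsilon>0$ there are $\mu,C>0$ with the following property. For all $n\ge1$ and $W\ge1$ there are a $\mu$-norm and a function $f$ satisfying Assumption 4.1, with $LR_\star>0$, such that every run of (3) with exact gradients and $W_n\le W$ has
$$f(x^n)-f(x^\star)\ge\frac{LR_\star}{C\,W\,(n^2W)^{1/3+\varepsilon}} .$$
The norm is an $\ell_2$-sum of $O_\varepsilon(\log(2nW))$ layers of fixed size, carrying either norm in (1), and one Euclidean layer of dimension $n+1$.

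The theorem covers decay schedules of any shape. To reach $n^{-2}$ for every $\mu$, the total decay must be at least $n^{1-o(1)}$.

**Theorem 4.4 (Nearly Euclidean norms).** For every $\mu\in(0,1)$ there are $\varepsilon,C>0$ with the following property. For all $n\ge1$ and $W\ge1$ there are a $\mu$-norm and a function $f$ satisfying Assumption 4.1, with $LR_\star>0$, such that every run of (3) with exact gradients and $W_n\le W$ has
$$f(x^n)-f(x^\star)\ge\frac{LR_\star}{C\,W^3\,n^{2-\varepsilon}} .$$
The norm satisfies $\mu\|x\|_2\le\|x\|\le\mu^{-1}\|x\|_2$.

In both instances, reducing the error in one layer creates a larger displacement in the next layer, where the objective is flatter. A method that stops early is left with a large error. A method that passes all layers meets the classical hard function with a displacement that only weight decay could have reduced.

**Theorem 4.5 (Matching upper bound).** There is an absolute constant $C$ such that the following holds. Let $\|\cdot\|$ be a $\mu$-norm, let $c\in[0,1]$, and suppose Assumptions 4.1 and 4.2 hold. Run (4) with the schedule (5), $\kappa=\lceil C/\mu\rceil$ and $0<\eta\le\mu/(C(\rho+1)L)$. Then, for every $n\ge1$,
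$$\mathbb E[f(x^n)-f(x^\star)]=O\Big(\frac{R_\star}{\eta\mu^3n^{(2+4c)/3}}+\frac{\eta\sigma^2n}{\mu}\Big).$$
In particular, for the wrapper ($c=1$) with $\eta=\min\big\{\frac{\mu}{C(\rho+1)L},\frac{\sqrt{R_\star}}{\mu\sigma n^{3/2}}\big\}$,
$$\mathbb E[f(x^n)-f(x^\star)]=O\Big(\frac{(\rho+1)LR_\star}{\mu^4n^2}+\frac{\sigma\sqrt{R_\star}}{\mu^2\sqrt n}\Big).$$
If the gradients are exact, (2) holds, and $c>2\chi^2/(1+\chi^2)$, then a choice of $\kappa$ depending only on $c$ and $\chi$, with $\eta=\mu/(2CL)$, gives the rate $O_{c,\chi}(LR_\star/(\mu n^2))$.

Call an exponent $r$ *attainable for $(c,\mu)$* if some method (3), with $\lambda_k=c/(k+2)$ and exact gradients, has error $O(LR_\star/n^r)$ uniformly over all $\mu$-norms and all $f$ satisfying Assumption 4.1. Let $c^\star(\mu)$ be the infimum of the $c\in[0,1]$ for which $2$ is attainable.

**Corollary 4.6 (The threshold).** For $c\in[0,1]$, the largest exponent that is attainable for every $\mu$ is $(2+4c)/3$. Moreover,
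$$0<c^\star(\mu)\le1-\frac\mu2\quad\text{for }0<\mu<1,\qquad\lim_{\mu\to0}c^\star(\mu)=1 .$$

*Proof.* With $W=(n+1)^c$, Theorem 4.3 excludes exponents above $(2+4c)/3+3\varepsilon$ for its modulus, and hence for all smaller moduli. Together with Theorem 4.5, this gives the first claim and the limit. Theorem 4.4 excludes the exponent $2$ when $c<\varepsilon/3$. Finally, $2\chi^2/(1+\chi^2)\le\chi$, and we may take $\chi=1-\mu/2$. ∎

**Consequences for practice.** An accelerated instantiation of SODA can keep the wrapper's weight decay, and the equality $\bar\alpha_k=\lambda_k$ is not required. In (5) the momentum forgets faster than the iterates by a factor of about $\kappa$. With exact gradients, the schedule does not depend on the horizon.

**Limitations.** The dependence on $\mu$ in Theorem 4.5 is worse than the factors $\mu^{-1}$ and $\mu^{-1/2}$ of Pethick et al. (2026), and we do not claim that it is optimal. The lower bounds do not cover negative momentum coefficients, primal extrapolation, separate stepsizes for each layer, or changing preconditioners as in Adam. They combine layers by an $\ell_2$-sum, whereas the experiments of Pethick et al. (2026) use a maximum.

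## 5 Conclusion

For methods of the form (3), the coefficient in SODA's $1/k$ weight decay is the smallest one that permits dimension-free acceleration for every strong convexity modulus. Below it, the best exponent decreases linearly to $2/3$, whatever nonnegative momentum is used. The exact value of $c^\star(\mu)$, and the critical coefficient of a given $\ell_p$ or Schatten norm, remain open.

# Appendix

## A Lower bounds

### A.1 A common reduction

**Lemma A.1 (Smoothed maximum).** Given finitely many affine functions $\ell_j$ and numbers $b_j>0$, let
$$f(x)=\max\Big\{\sum_j\big(w_j\ell_j(x)-\tfrac12b_jw_j^2\big):\ w\ge0,\ \sum_jw_j\le1\Big\}.$$
Call $j$ *active* at $x$ if the maximizer has $w_j>0$. Then:

(i) $f\ge0$ and $f\ge\ell_j-b_j$ for all $j$. Also $f(x)=0$ if all $\ell_j(x)\le0$.

(ii) $\nabla f(x)=\sum_jw_j\nabla\ell_j$. If $j$ is active, then $\ell_j(x)>0$ and $\ell_j(x)>\ell_i(x)-b_i$ for all $i$.

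(iii) $f$ is convex and $L$-smooth with $L=\sup_{\|d\|\le1}\sum_j\langle\nabla\ell_j,d\rangle^2/b_j$.

*Proof.* Part (i) follows from the definition. The optimality conditions give a multiplier $u\ge0$ with $\ell_i-b_iw_i\le u$, with equality for active $i$. This gives the inequalities in (ii). Finally, $f=\Phi\circ\ell$, where $\Phi$ is the conjugate of a function that is $1$-strongly convex for the norm $(\sum b_jw_j^2)^{1/2}$. So $\nabla\Phi$ is the maximizer and $\Phi$ is $1$-smooth for the dual norm. This gives the gradient formula and (iii). ∎

**The instance.** Each construction fixes a space $E$ with a $\mu$-norm, an integer $J\ge2$, and constants $s\in(0,1)$, $\Gamma>1$ and $A_0>0$. They satisfy $s^J=\Gamma^{-\nu}$ for some $\nu\ge1$, and none depends on $n$ or $W$.

Let $B$ be the least positive integer with $\Gamma^{(\nu+1)B}\ge n^2W$. Put $M=JB$ and $N=n+1$. The space is the $\ell_2$-sum $E^B\times\mathbb R^N$. We write $x=(x_0,\dots,x_B)$ and call $x_B=(x_{B,0},\dots,x_{B,n})$ the *tail*. Let
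$$a_M(x)=N^{-1/2}\sum_ix_{B,i}.$$

Each construction also specifies $\zeta\in(0,1]$, a point $x^\star$, and linear functionals $a_0,\dots,a_{M-1}$ with these properties:

- $0<\|x^\star\|^2\le3B$, and the tail of $x^\star$ is a nonpositive constant vector.
- For $j<M$, we have $\|a_j\|_*\le2$, and the restriction of $a_j$ to the tail is a nonpositive multiple of $a_M$.

Set $\Delta=A_0s^M\Gamma^B/W$ and $b=\Delta/(2N)$. Define $f$ by Lemma A.1 with
$$
\begin{aligned}
\ell_j(x)&=s^ja_j(x-x^\star), & b_j&=\zeta s^j &&(0\le j<M),\\
\ell_{M+i}(x)&=s^M\sqrt N\,(x-x^\star)_{B,i}-ib, & b_{M+i}&=b&&(0\le i\le n).
\end{aligned}
$$
Then $f(x^\star)=0=\min f$, and
$$L\le\frac4{\zeta(1-s)}+\frac{Ns^{2M}}b=\frac4{\zeta(1-s)}+\frac{2N^2W}{A_0\Gamma^{(\nu+1)B}}\le\frac4{\zeta(1-s)}+\frac8{A_0}. \tag{6}$$

**The dynamics.** Fix a run of (3) with $W_n\le W$. Let $j_k$ be the largest index active at one of $x^0,\dots,x^k$, or $0$ if there is none, and put $j_{-1}=0$. The rescaled error $Y^k=W_k(x^k-x^\star)$ satisfies $Y^0=-x^\star$ and, by homogeneity,
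$$Y^{k+1}=Y^k+(W_{k+1}-W_k)(-x^\star)+v^k,\qquad v^k=\Big(-\sum_{j\le j_k}w_j\nabla\ell_j\Big)^\sharp, \tag{7}$$
for some $w_j\ge0$ depending on $k$. When $j_k<M$, we absorb $s^j$ into $w_j$ and write $a_j$ for $\nabla\ell_j$.

The tail coordinates $i$ with $M+i>j_{k-1}$ have received identical nonnegative increments up to time $k$. Their consecutive pieces therefore differ by exactly $b$ at $x^k$. By Lemma A.1(ii), only the first of them can be active. Hence
$$j_k\le\max\{j_{k-1}+1,M\},\qquad\text{and so}\qquad j_k\le M+k. \tag{8}$$
If $j_{k-1}<M$, the tail of $Y^k$ is constant, so $\ell_M(x^k)=s^Ma_M(Y^k)/W_k$. If in addition $j_k>j_{k-1}$, Lemma A.1(ii) gives
$$a_{j_k}(Y^k)>0,\qquad a_i(Y^k)<s\,a_{j_k}(Y^k)+\zeta W_k\quad\text{for all }i<j_k. \tag{9}$$

**Lemma A.2 (Reduction).** Suppose that the following hold for every $k\le n$ with $j_{k-1}<M$.

(H1) If $j_k=M$, then $a_M(Y^k)\ge A_0\Gamma^B$.

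(H2) If $j_k<M$, there are $l\le B$ and $j\le lJ$ with $a_j(Y^k)-\zeta W_k\ge A_0\Gamma^l$.

Then, for a constant $C$ depending only on $J,s,\Gamma,A_0$,
$$f(x^n)\ge\frac{\zeta LR_\star}{CBW}\,(n^2W)^{-\frac{\nu-1}{\nu+1}} .$$

*Proof.* We first show that $f(x^n)\ge\Delta/2$.

Suppose $j_n<M$. Since $s^J\Gamma\le1$, the index in (H2) satisfies
$$s^j\big(a_j(Y^n)/W_n-\zeta\big)\ge A_0(s^J\Gamma)^l/W\ge\Delta .$$
Lemma A.1(i) gives $f(x^n)\ge\Delta$ if $j<M$, and $f(x^n)\ge\Delta-b$ if $j=M$.

Otherwise, let $k\le n$ be the first time with $j_k\ge M$. By (8), $j_k=M$ and $j_{n-1}<M+n$. The last tail coordinate of $Y$ has therefore never decreased, and
$$\sqrt N\,Y^n_{B,n}\ge\sqrt N\,Y^k_{B,n}=a_M(Y^k)\ge A_0\Gamma^B .$$
Thus $f(x^n)\ge\ell_{M+n}(x^n)-b\ge\Delta-Nb=\Delta/2$.

Now $\Delta=A_0\Gamma^{-(\nu-1)B}/W$, and minimality of $B$ gives $\Gamma^{(\nu+1)B}\le\Gamma^{\nu+1}n^2W$. The claim follows from (6) and $R_\star\le3B/2$. ∎

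Since $B=O(\log(2n^2W))$, the factor $B$ costs an arbitrarily small power of $n^2W$.

### A.2 Proof of Theorem 4.3

For a large integer $K$, set
$$J=K^2,\qquad s=1-\frac2K,\qquad\zeta=\epsilon=\frac1{4J},\qquad\tau=\frac{\epsilon}{2J},\qquad s'=s+5\epsilon<1 .$$
Let $E=\mathbb R^J$ with the first norm in (1). Let $\phi_l(x)$ be the mean of the entries of $x_l$ for $l<B$, and let $\phi_B=a_M$. Define
$$a_{lJ+i}(x)=x_{l,i}-\epsilon\phi_l(x)-\epsilon\phi_{l+1}(x)\qquad(0\le l<B,\ 0\le i<J).$$
The entries of $x^\star$ are $-1$ in the first $B$ layers and $-N^{-1/2}$ in the tail. Finally, put
$$\Gamma=\frac{\epsilon\tau}2(1-s')\Big(\frac2{1+s'}\Big)^{J-1},\qquad A_0=\frac1{2\Gamma}.$$
We have $\log\Gamma=K-O(\log K)$ and $J\log(1/s)=2K+O(1)$. Thus $\Gamma>1$ for large $K$, and $\nu\to2$ as $K\to\infty$. Since then $\frac{\nu-1}{\nu+1}\to\frac13$, it suffices to verify (H1) and (H2).

**Step 1: the sharp operator.** For $\theta\in E^*$ let $m=\|\theta^\sharp\|_\infty$. The vector $\theta^\sharp$ maximizes $\langle\theta,v\rangle-\frac\tau2\|v\|_2^2$ over $[-m,m]^J$. Also $\|v\|_\infty\le\|v\|_E\le\sqrt2\|v\|_\infty$. These facts give
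$$\theta^\sharp_i=\operatorname{sign}(\theta_i)\min\{|\theta_i|/\tau,\,m\},\qquad \tfrac12\|\theta\|_1\le m\le\|\theta\|_1 . \tag{10}$$

**Step 2: one update.** Fix $l<B$ and consider an update $v=\theta^\sharp$ in (7) with $j_k<lJ+J-1$. Write $\omega_l=\sum_iw_{lJ+i}$, $\omega_{-1}=0$ and $m=\|v_l\|_\infty$. Then
$$\theta_{l,i}=t-w_{lJ+i},\qquad t=\epsilon(\omega_l+\omega_{l-1})/J .$$
By (10), $\tau m\le\tau(\omega_l+Jt)\le\tau J(1+1/\epsilon)t\le t$. So $v_{l,i}=m$ whenever $lJ+i>j_k$, and in particular for $i=J-1$.

Next, $\|\theta_l\|_1\ge\max\{t,\omega_l-Jt\}\ge\omega_l/(J+1)$, so $m\ge\epsilon\omega_l$. The vector $\theta_{l+1}$ is constant, hence so is $v_{l+1}$. By (10), or directly for the tail,
$$\epsilon\omega_l/2\le\phi_{l+1}(v)\le\epsilon\omega_l .$$
For fixed $m$, the scalar map in (10) is $1/\tau$-Lipschitz, so $m-v_{l,i}\le\omega_l/\tau$. Altogether,
$$\tfrac{\epsilon\tau}2\,(m-v_{l,i})\le\phi_{l+1}(v)\le m\qquad\text{for all }i. \tag{11}$$
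The vector $-x^\star$ is constant in each layer and also satisfies (11), with $m=1$.

**Step 3: summing the updates.** Put $P_l^k=Y^k_{l,J-1}$ for $l<B$, and $P_B^k=a_M(Y^k)$. Call layer $l<B$ *open* at time $k$ if $j_{k-1}<lJ+J-1$. Call the tail open if $j_{k-1}<M$. While a layer is open, $P_l^k$ is nondecreasing and at least $W_k$. For an open layer $l<B$, summing Step 2 along (7) gives:

(a) $Y^k_{l,i}=P_l^k$ if $lJ+i>j_{k-1}$, and $\|Y^k_l\|_\infty\le P_l^k$.

(b) $\|Y_l^k-Y_l^{k'}\|_\infty\le P_l^k-P_l^{k'}$ for $k'\le k$.

(c) $\frac{\epsilon\tau}2(P_l^k-Y^k_{l,i})\le\phi_{l+1}(Y^k)=P^k_{l+1}\le P_l^k$ for all $i$.

In particular, $|a_{lJ+i}(Y^k)-Y^k_{l,i}|\le2\epsilon P_l^k$.

**Step 4: no index is skipped.** Suppose $j=j_{k-1}+1<M$, and let $l=\lfloor j/J\rfloor$. Layer $l$ and all later layers are open. Thus $a_j(Y^k)\ge(1-2\epsilon)P_l^k$, while $a_{j'}(Y^k)\le(1+2\epsilon)P_l^k$ for $j<j'\le M$. If $j_k>j$, then (9) gives $1<s+5\epsilon$, which is false. So $j_k\le j_{k-1}+1$.

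**Step 5: growth across a layer.** Let $k_i$ be the first time $k\ge0$ with $j_k\ge lJ+i$, if there is one, and put $p_i=P_l^{k_i}$. Layer $l$ is open at time $k_i$. We have $Y^{k_i}_{l,i}=p_i$ by (a), or by the initialization if $l=i=0$. For $1\le i<J$, property (b) and inequality (9) give
$$2p_{i-1}-p_i\le Y^{k_i}_{l,i-1}\le s'p_i .$$
Hence $p_i\ge2p_{i-1}/(1+s')$. Apply (c) at time $k_{J-1}$ to entry $J-2$:
$$P_{l+1}^{k_{J-1}}\ge\tfrac{\epsilon\tau}2(1-s')\,p_{J-1}\ge\Gamma p_0 .$$
By induction on $l$, we have $P_l^k\ge\Gamma^l$ whenever layer $l\le B$ is open and $j_k\ge lJ-1$. This proves (H1).

For (H2), take $j=j_{k-1}+1$ and $l=\lfloor j/J\rfloor$. Then
$$a_j(Y^k)-\zeta W_k\ge(1-3\epsilon)P_l^k\ge\Gamma^l/2 ,$$
which gives (H2) with $\min\{l+1,B\}$ in place of $l$.

**Spectral version.** Replace each of the first $B$ layers by a $J\times J$ matrix, and let $f$ depend on the diagonals. Taking the diagonal does not increase the second norm in (1). So $L$ is still a smoothness constant, and the sharp operator preserves diagonal matrices. The runs are therefore the same. ∎

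### A.3 Proof of Theorem 4.4

**Step 1: the norm.** Fix a smooth function $\beta$ supported in $[-1,1]$, nondecreasing on $(-\infty,0]$, with $\beta'(0)=1$. For small $\epsilon>0$, define on $\mathbb R^2$
$$H(\theta)=\tfrac12\|\theta\|_2^2+\epsilon\,\theta_2^2\,\beta(\theta_1/\theta_2),$$
where the last term is zero for $\theta_2=0$. This function is even and $2$-homogeneous, and its Hessian is $I+O(\epsilon)$ away from the origin. Thus $H=\frac12\|\cdot\|_{E^*}^2$ for a norm on $E=\mathbb R^2$, and $\theta^\sharp=\nabla H(\theta)$. This norm has modulus $1-O(\epsilon)$ and is within a factor $1+O(\epsilon)$ of Euclidean. For small $\epsilon$, it meets the requirements of the theorem.

Let $e=(\cos\psi,-\sin\psi)$ be orthogonal to $e_2^\sharp=(\epsilon,\,1+2\epsilon\beta(0))$, with $0<\psi<\pi/4$. For $t,p,q\ge0$ we claim
$$(te)^\sharp=te,\qquad\langle e,(te+pe_2)^\sharp\rangle\ge0,\qquad\big[(te+pe_2-qe_1)^\sharp\big]_1\ge-q. \tag{12}$$
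The first claim holds because the perturbation vanishes near $e$. The second follows from monotonicity of $\nabla H$ and $\langle e,e_2^\sharp\rangle=0$. For the third, put $\theta=te+pe_2-qe_1$, so that
$$\theta_1^\sharp=t\cos\psi-q+\epsilon\theta_2\beta'(\theta_1/\theta_2).$$

- If $\theta_2\le0$, then $|\theta_2|\le t\sin\psi$. For small $\epsilon$, the term $t\cos\psi$ dominates the last term.
- If $\theta_1\le0<\theta_2$, the last term is nonnegative.
- If $\theta_1,\theta_2>0$, convexity gives $\theta_1^\sharp\ge\partial_1H(0,\theta_2)>0$.

**Step 2: the functionals.** With $\epsilon$ fixed, take $J$ large and set
$$\delta=\frac{\pi}{2(J-1)},\qquad s=\delta^2,\qquad\zeta=\frac sW,\qquad\Gamma=(\cos\psi)^{-1/2},\qquad A_0=\frac{\sin\psi}{4\Gamma}.$$
For large $J$ we have $\nu\ge1$ and $s\le\frac14\sin\psi$. Let $\phi_l(x)=\langle e,x_l\rangle$ for $l<B$, and let $\phi_B=a_M$. Let $x^\star$ equal $-e$ in layer $0$ and zero elsewhere. For $l<B$ and $1\le i<J$, define
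$$
\begin{aligned}
a_{lJ}(x)&=-x_{l,2}, & \Pi_{lJ}(x)&=\phi_l(x),\\
a_{lJ+i}(x)&=\sin(i\delta)\,x_{l,1}-\cos(i\delta)\,\phi_{l+1}(x), & \Pi_{lJ+i}(x)&=\cos(i\delta)\,x_{l,1}+\sin(i\delta)\,\phi_{l+1}(x).
\end{aligned}
$$
Put $\Pi_M=a_M$. The $\Pi_j$ serve as potentials. The first functional in each layer gains a factor $1/\cos\psi$. The others rotate the error into the next layer with almost no loss.

**Step 3: updates do not decrease the potential.** Let $j_k=lJ+i<M$, with $0\le i<J$. In (7), the argument of the sharp operator in layer $l$ has the form $te+pe_2-qe_1$, with $t,p\ge0$ and
$$q=\sum_{1\le i'\le i}w_{lJ+i'}\sin(i'\delta).$$
In layer $l+1$, the update is a nonnegative multiple of $e$, or of the constant unit vector for the tail. Its size is
$$\phi_{l+1}(v^k)=\sum_{1\le i'\le i}w_{lJ+i'}\cos(i'\delta).$$
Later layers do not move.

If $i=0$, the second claim in (12) gives $\Pi_{j_k}(v^k)\ge0$. If $i\ge1$, the third gives
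$$\Pi_{j_k}(v^k)\ge\sum_{1\le i'\le i}w_{lJ+i'}\sin((i-i')\delta)\ge0 .$$
Also $\Pi_j(-x^\star)\ge0$ for all $j$. Hence $\Pi_{j_k}(Y^{k+1})\ge\Pi_{j_k}(Y^k)$.

**Step 4: changing the index.** Suppose $j=j_{k-1}=lJ+i<M$ and $j'=j_k>j$. Evaluate all functionals at $Y^k$, and assume $\Pi_j\ge1$. We claim that $j'\le(l+1)J$ and, for an absolute constant $C$,
$$\Pi_{j'}\ge(1-C\delta^2)\,\Pi_j\cdot\begin{cases}1/\cos\psi,&i=0,\\1,&i\ge1.\end{cases} \tag{13}$$
Put $y=Y^k_{l,1}$ and $t=\phi_{l+1}(Y^k)\ge0$. By Step 3, $t=0$ if $i=0$. Moreover, all functionals $a_{j''}$ with $(l+1)J\le j''\le M$ have values in $[0,t]$, and $a_{(l+1)J}\ge t\sin\psi$. Inequality (9) gives
$$a_{j'}>0,\qquad a_{j''}<s(a_{j'}+1)\quad\text{for }j''<j'. \tag{14}$$

*Case 1: $j'=lJ+i'$ with $i'<J$.* Let $z=(y^2+t^2)^{1/2}$. If $i\ge1$, then $z\ge\Pi_j$. If $i=0$, then $0<a_{j'}\le y$, and (14) with $j''=lJ$ gives $\Pi_j\le y\cos\psi+s(y+1)$. In that case $z=y\ge(1-3s)\Pi_j/\cos\psi$. In both cases $z\ge1/2$.

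The quantity $a_{j'}\cos\delta-\Pi_{j'}\sin\delta$ equals $a_{j'-1}$ if $i'\ge2$, and equals $-t$ if $i'=1$. So it is less than $s(a_{j'}+1)$. For small $\delta$ this gives
$$0<a_{j'}<2\Pi_{j'}\sin\delta+2\delta^2\le3\delta z .$$
In particular $\Pi_{j'}>-2\delta$. Since $a_{j'}^2+\Pi_{j'}^2=z^2$, we also have $|\Pi_{j'}|\ge(1-9\delta^2)z$. So $\Pi_{j'}$ is positive, and (13) follows.

*Case 2: $j'\ge(l+1)J$.* Then $0<a_{j'}\le t$, so $i\ge1$. Applying (14) to $a_{lJ+J-1}=y$ gives $\Pi_j\le t+s(t+1)$. Hence $t\ge(1-2s)\Pi_j\ge1/2$. If $j'>(l+1)J$, then (14) gives $t\sin\psi<s(t+1)\le3st$, which is false. So $j'=(l+1)J$ and $\Pi_{j'}=t$, which proves the claim.

**Step 5: conclusion.** Going from $lJ$ to $(l+1)J$ takes at most $J$ changes of index, and the first one gains $1/\cos\psi$. Choose $J$ so large that $(1-C\delta^2)^J\ge\sqrt{\cos\psi}$. Starting from $\Pi_0(Y^0)=1$, Steps 3 and 4 show inductively that
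$$\Pi_{j_k}(Y^k)\ge\Gamma^{\lfloor j_k/J\rfloor}\qquad\text{whenever }j_{k-1}<M .$$
This proves (H1).

For (H2), let $j_k=lJ+i<M$, and evaluate at $Y^k$. If $i=0$, then $\Pi_{j_k}=a_{lJ+J-1}\cos\psi+a_{lJ}\sin\psi$. If $i\ge1$, then
$$\Pi_{j_k}\le\cos(i\delta)\,a_{lJ+J-1}+\sin(i\delta)\,a_{(l+1)J}/\sin\psi .$$
So one of $a_{lJ}$, $a_{lJ+J-1}$ and $a_{(l+1)J}$ is at least $\frac12\Gamma^l\sin\psi$. Since $\zeta W_k\le\frac14\sin\psi$, this gives (H2) with $l+1$ in place of $l$.

Apply Lemma A.2 with $\zeta=s/W$, and absorb $B$ into $(n^2W)^{1/(\nu+1)}$. We obtain
$$f(x^n)\ge\frac{LR_\star}{C'W^2}\,(n^2W)^{-1+1/(\nu+1)},$$
with $C'$ depending only on $\mu$. This gives the theorem with $\varepsilon=2/(\nu+1)$. ∎

## B Upper bound

Throughout this appendix, $O(\cdot)$ hides absolute constants only.

**Lemma B.1 (Skewness of a $\mu$-norm).** Every $\mu$-norm satisfies (2) with $\chi=1-\mu/2$.

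*Proof.* By homogeneity, take $\|u\|=\|v\|=1$. Strong convexity gives
$$\langle p,v\rangle\le1-\tfrac\mu2\|u-v\|^2,\qquad-\langle q,u\rangle\le1-\tfrac\mu2\|u+v\|^2 .$$
Since $\|u-v\|+\|u+v\|\ge2$, the two squared norms sum to at least $2$. ∎

**Lemma B.2 (Rate from a quadratic inequality).** Let $c\in[0,1]$, $r\in(c,2]$ and $\delta\in(0,1]$. Put $a=r+\delta$ and $b=a-c$. Let $\|\cdot\|$ be a $\mu$-norm satisfying (2). Suppose Assumptions 4.1 and 4.2 hold, and that
$$Q(U,V):=V^2-2\chi bUV+b\big(1+c-\tfrac a2\big)U^2\ge\delta(U^2+V^2)\qquad\text{for all }U,V\ge0. \tag{15}$$
For a sufficiently large absolute constant $C_0$, take $\kappa=\lceil C_0/\delta\rceil$ and $\eta\le\mu/(C_0(\rho+1)L)$. Then (4) with the schedule (5) satisfies
$$\mathbb E[f(x^n)-f(x^\star)]=O\Big(\frac{LR_\star}{\delta^4n^r}+\frac{R_\star}{\eta\delta^3n^r}+\frac{\eta\sigma^2n}\mu\Big).$$

*Proof.* Write $F_k=f(x^k)-f(x^\star)$. For $n\le\kappa^2$ we have $x^n=0$ and $F_n\le LR_\star\le\kappa^4LR_\star/n^r$. So assume $n>\kappa^2$. We take $C_0\ge6$, so that $\kappa\ge2a\ge2b$.

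For $k\ge\kappa^2$, put $p^k=-\eta(1-\bar\alpha_k)m^{k+1}/\bar\alpha_k$. Then $p^{\kappa^2}=0$. Since $\bar\alpha_k=\alpha_{k+1}$, the method becomes
$$x^{k+1}=\Big(1-\frac c{k+2}\Big)x^k+(p^k-\eta g^k)^\sharp,\qquad p^{k+1}=\Big(1-\frac\kappa{k+3}\Big)(p^k-\eta g^{k+1}).$$
Define $u^k=x^k/(k+2)$, $q^k=(bx^k-ax^\star)/(k+2)$, and
$$\mathcal E_k=\Big(1-\frac a{k+2}\Big)\eta F_k+h^*(p^k)+\langle p^k,q^k\rangle+\kappa b\,h(u^k).$$
By Fenchel–Young, the two middle terms sum to at least $-h(q^k)\ge-2b^2h(u^k)-2a^2R_\star/(k+2)^2$. Therefore
$$\mathcal E_n\ge\tfrac12\eta F_n-O(R_\star/n^2),\qquad\mathcal E_{\kappa^2}\le\eta LR_\star . \tag{16}$$

Fix $k\ge\kappa^2$. We drop the index $k$ from $p,q,u$, and mark the index $k+1$ by a prime. Put $t=k+2$, $T=k+3$, and
$$\hat\theta=p-\eta g^k,\qquad\theta=p-\eta g^{k+1},\qquad v=\hat\theta^\sharp,\qquad\omega=\|\theta-\hat\theta\|_* .$$
We compare $\mathcal E_k$ and $\mathcal E_{k+1}$ through
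$$\mathcal G=\eta F_{k+1}+h^*(\theta)+\langle\theta,q\rangle+\kappa b\,h(u).$$

**Step 1: optimism.** We have $x^{k+1}-(1-\frac at)x^k-\frac atx^\star=v+q$. Let $D=\|\nabla f(x^{k+1})-\nabla f(x^k)\|_*$. Apply convexity between $x^{k+1}$ and $x^\star$, and co-coercivity between $x^{k+1}$ and $x^k$. Since $a/t\le1/2$,
$$F_{k+1}\le\Big(1-\frac at\Big)F_k+\langle\nabla f(x^{k+1}),v+q\rangle-\frac{D^2}{4L}.$$
The vector $v+q$ is determined before $g^{k+1}$ is drawn. In expectation we may therefore replace $\eta\nabla f(x^{k+1})$ by $\eta g^{k+1}=p-\theta$ in the inner product. Fenchel–Young and smoothness of $h^*$ give
$$\langle p,v\rangle\le h^*(p)+h(v),\qquad\langle\theta,v\rangle\ge h^*(\theta)+h(v)-\frac{\omega^2}{2\mu}.$$
Combining these inequalities,
$$\mathbb E\,\mathcal G\le\mathbb E\Big[\mathcal E_k+\frac{\omega^2}{2\mu}-\frac{\eta D^2}{4L}\Big]. \tag{17}$$

**Step 2: damping and skewness.** Put
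$$U=\|u\|,\qquad V=\|v\|=\|\hat\theta\|_*,\qquad Z=\omega+\|x^\star\|/t,\qquad S=U^2+V^2+Z^2 .$$
The update gives $u'-u=(v-(1+c)u)/T$. Hence $\|u'-u\|$ and $\|q'-q\|$ are $O(\sqrt S/T)$. Also $\|\theta\|_*$ and $\|q\|$ are $O(\sqrt S)$. Since $p'=(1-\kappa/T)\theta$ and $T\ge\kappa^2$,
$$
\begin{aligned}
T\big[h^*(p')-(1-\tfrac aT)h^*(\theta)\big]&=-\kappa\|\theta\|_*^2+O(S),\\
T\big[\langle p',q'\rangle-(1-\tfrac aT)\langle\theta,q\rangle\big]&=-\kappa\langle\theta,q\rangle+O(S).
\end{aligned}
$$
Choose $\xi\in\partial h(u')$. Inequality (2), applied to $u'$ and $v$, gives $\langle\xi,v\rangle\le\langle\hat\theta,u\rangle+2\chi UV+O(S/T)$. Also $\langle\xi,u\rangle=U^2+O(S/T)$. Thus, by convexity of $h$,
$$
\begin{aligned}
T\big[h(u')-(1-\tfrac aT)h(u)\big]&\le\langle\xi,v-(1+c)u\rangle+\tfrac a2U^2\\
&\le\langle\hat\theta,u\rangle+2\chi UV-\big(1+c-\tfrac a2\big)U^2+O(S/T).
\end{aligned}
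$$
Multiply this by $\kappa b$ and add the two preceding identities. We have $\|\theta\|_*^2\ge V^2-2\omega V$ and
$$b\langle\hat\theta,u\rangle-\langle\theta,q\rangle=b\langle\hat\theta-\theta,u\rangle+\tfrac at\langle\theta,x^\star\rangle=O(Z\sqrt S).$$
So, for an absolute constant $C_1\ge1$ that does not depend on $C_0$,
$$T\big[\mathcal E_{k+1}-(1-\tfrac aT)\mathcal G\big]\le-\kappa Q(U,V)+C_1\kappa Z\sqrt S+C_1S .$$
Now $Q(U,V)\ge\delta(S-Z^2)$ by (15), and $C_1Z\sqrt S\le\frac\delta2S+\frac{C_1^2}{2\delta}Z^2$. If $C_0\ge2C_1$, the coefficient of $S$ is nonpositive, and the right side is at most $O(\kappa^2Z^2)$. Using $Z^2\le2\omega^2+4R_\star/t^2$ and $T\ge\kappa^2$,
$$\mathcal E_{k+1}\le\Big(1-\frac aT\Big)\mathcal G+O\Big(\omega^2+\frac{\kappa^2R_\star}{k^3}\Big). \tag{18}$$

**Step 3: summation.** Assumption 4.2 gives $\mathbb E\omega^2\le\eta^2(\rho\,\mathbb ED^2+\sigma^2)$. Combine (17) and (18). The coefficient of $\mathbb ED^2$ is at most $O(\eta^2\rho/\mu)-\eta/(8L)$, which is nonpositive for large $C_0$. Hence
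$$\mathbb E\,\mathcal E_{k+1}\le\Big(1-\frac a{k+3}\Big)\mathbb E\,\mathcal E_k+O\Big(\frac{\eta^2\sigma^2}\mu+\frac{\kappa^2R_\star}{k^3}\Big).$$
We unroll this recursion using
$$\prod_{i=k}^{n-1}\Big(1-\frac a{i+3}\Big)\le\Big(\frac{k+3}{n+3}\Big)^a,\qquad n^{-a}\sum_{k=1}^nk^{a-3}\le n^{-a}\sum_{k=1}^nk^{\delta-1}\le\frac{n^{-r}}\delta .$$
With the initial bound in (16) and $(\kappa^2/n)^a\le\kappa^4/n^r$, we get
$$\mathbb E\,\mathcal E_n=O\Big(\frac{\kappa^4\eta LR_\star}{n^r}+\frac{\kappa^2R_\star}{\delta n^r}+\frac{n\eta^2\sigma^2}\mu\Big).$$
The first inequality in (16) completes the proof. ∎

**Proof of Theorem 4.5.** Take $r=(2+4c)/3$, $\delta=\mu/10$ and $\chi=1-\mu/2$. Then $b=(2+c)/3+\delta\ge2/3$ and $1+c-a/2=b-3\mu/20$. Therefore
$$Q(U,V)\ge\frac\mu2\big(V^2+b^2U^2\big)-\frac{3\mu}{20}\,bU^2\ge\frac\mu{10}\big(U^2+V^2\big).$$
Lemma B.2 applies with $C=10C_0$. Since $L\le\mu/\eta$, its first term is absorbed by its second, which gives the first claim. Substituting the stated $\eta$ gives the bound for the wrapper.

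For the last claim take $r=2$. At $\delta=0$ we have $b=2-c$ and $Q=V^2-2\chi bUV+bcU^2$. This form is positive definite exactly when $\chi^2(2-c)<c$, that is, when $c>2\chi^2/(1+\chi^2)$. By continuity, (15) then holds for some $\delta>0$ depending only on $c$ and $\chi$. Apply Lemma B.2 with $\rho=1$ and $\sigma=0$. ∎
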